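# Sharp Dimension Thresholds for BCQ and Strong BCQ of Nonconvex Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine in which Banach spaces the implications between metric subregularity and the basic constraint qualifications (BCQ) of Huang, He and Wei can fail at every point. For a Lipschitz function $f$ on a Banach space $X$, consider the inequality $f(x)\le f(z)$ at the point $z$, for all $z\in X$ at once. The Clarke strong BCQ can hold everywhere while metric subregularity holds nowhere if and only if $\dim X\ge2$. For globally metrically regular inequalities we obtain three further thresholds. The Clarke BCQ can fail everywhere if and only if $\dim X\ge3$. It can hold everywhere while the Clarke strong BCQ holds nowhere if and only if $\dim X\ge4$. The Mordukhovich strong BCQ can fail everywhere if and only if $\dim X=\infty$. The examples come from one construction, which prescribes the normal cones to all sublevel sets of a Lipschitz function simultaneously.

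## 1 Introduction

Throughout, $X\neq\{0\}$ and $Y$ are real Banach spaces. Given a closed multifunction $F:X\rightrightarrows Y$, a closed set $A\subset X$ and $b\in Y$, we study the constrained generalized equation
$$
b\in F(x),\qquad x\in A, \tag{GEC}
$$
whose solution set is denoted by $S$. A BCQ asks that every normal to $S$ be generated by the data $F$ and $A$. A strong BCQ also bounds the multipliers.

For convex data, Zheng and Ng [16, 17] characterized metric subregularity by a locally uniform strong BCQ. Huang, He and Wei [9] introduced three strong BCQs for nonconvex data, according as the normals to $S$ are taken in the sense of Fréchet, Mordukhovich or Clarke. They proved that metric subregularity implies the Fréchet version in every Banach space, and the Mordukhovich version when $\dim X<\infty$. Conversely, for subsmooth data, the locally uniform Clarke version implies metric subregularity. Wei and Yao [15] then compared the Clarke BCQ with its strong form for inequalities.

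More recently, Wei, Théra and Yao [13, 14] showed that in Asplund spaces metric subregularity implies a Mordukhovich BCQ with no bound on the multipliers. Their version with a bound [13, Theorem 3.3] again assumes $\dim X<\infty$. Examples in which a strong BCQ holds and metric subregularity fails at a reference point appear in [18, Example 4.5] and [13, Remark 3.1].

These results raise three questions. Can finite dimensionality be weakened, for instance to reflexivity? Does metric subregularity imply the Clarke conditions? If an implication fails, does it survive at some points, or for some values of $b$?

We answer them using a single Lipschitz inequality $f(x)\le b$. In the table, "everywhere" means at every $z\in X$, with $b=f(z)$.

| Behaviour of the inequality | Possible exactly when |
|---|---|
| Clarke strong BCQ everywhere, metrically subregular nowhere | $\dim X\ge2$ |
| Globally metrically regular, Clarke BCQ nowhere | $\dim X\ge3$ |
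| Globally metrically regular, Clarke BCQ everywhere, Clarke strong BCQ nowhere | $\dim X\ge4$ |
| Globally metrically regular, Mordukhovich strong BCQ nowhere | $\dim X=\infty$ |

In the last three rows, the residual $(f-b)_+$ can be made to agree with the distance to the solution set up to a factor arbitrarily close to $1$. Below the stated dimension, each of these three failures is impossible even at one point of a metrically subregular (GEC). The last row shows that Theorems 4.1 and 4.2 of [9] and Theorem 3.3 of [13] extend to no infinite-dimensional Banach space.

Lipschitz functions with the same large subdifferential at every point are known from the work of Borwein, Moors and Wang [2, 3]. Prescribing subdifferentials is not enough here, because nearby subgradients may belong to other levels and need not be normal to $S$. The new point of our construction is that each prescribed slope occurs near every point *on the level set through that point*. We achieve this with corrugations, an idea taken from convex integration [8]. Our infinite-dimensional example also uses the mechanism by which Borwein, Fitzpatrick and Girgensohn [1] obtained a Mordukhovich normal cone that is not norm closed. Corollary 4.1 produces that phenomenon at every boundary point of a set, in every infinite-dimensional space.

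## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $B_{X^*}$ for the dual unit ball, and $\overline{\rm co}^{\,*}$ for the weak$^*$ closed convex hull. A cone is a set stable under multiplication by positive scalars. For $P\subset X^*$, let $P^\sigma$ be the set of weak$^*$ limits of sequences in $P$.

Let $C\subset X$ be closed and $c\in C$. For $\varepsilon\ge0$ put
$$
\hat N_\varepsilon(C,c):=\Big\{x^*\in X^*:\ \limsup_{C\ni x\to c}\frac{\langle x^*,x-c\rangle}{\|x-c\|}\le\varepsilon\Big\}.
$$
The Fréchet normal cone is $\hat N_0(C,c)$. The Mordukhovich normal cone $N(C,c)$ consists of the weak$^*$ limits of sequences $x_n^*\in\hat N_{\varepsilon_n}(C,c_n)$ with $\varepsilon_n\downarrow0$ and $C\ni c_n\to c$. The Clarke normal cone $N_c(C,c)$ is the polar of the Clarke tangent cone $T_c(C,c)$.

One always has $N(C,c)\subset N_c(C,c)$. If $\dim X<\infty$, then $N(C,c)$ is closed and $N_c(C,c)$ is its closed convex hull. The subdifferentials $\partial f\subset\partial_cf$ are obtained by applying $N$ and $N_c$ to the epigraph of $f$. See [4, 11] for these facts.

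For $z\in S$, let $D_c^*F(z,b)(y^*):=\{x^*:(x^*,-y^*)\in N_c({\rm gph}\,F,(z,b))\}$ and
$$
K(z):=D_c^*F(z,b)(B_{Y^*})+N_c(A,z)\cap B_{X^*}.
$$
This set is convex and contains $0$. Following [9], we say that (GEC) satisfies at $z$

- the *Clarke BCQ* if $N_c(S,z)\subset\mathbb R_+K(z)$;
- the *Clarke strong BCQ* if $N_c(S,z)\cap B_{X^*}\subset\tau K(z)$ for some $\tau>0$;
- the *Mordukhovich strong BCQ* if $N(S,z)\cap B_{X^*}\subset\tau K(z)$ for some $\tau>0$.

It is *metrically subregular* at $z$ if, for some $\tau>0$,
$$
d(x,S)\le\tau\big(d(b,F(x))+d(x,A)\big)\quad\text{for all $x$ near $z$.}\tag{2.1}
$$
The infimum of such $\tau$ is the *modulus*. It is $+\infty$ if there is no such $\tau$.

For a Lipschitz function $f:X\to\mathbb R$ and $z\in X$, consider
$$
f(x)\le f(z).\tag{$I_z$}
$$
This is (GEC) with $A=X$, $F(x)=[f(x),+\infty)$ and $b=f(z)$. Its solution set is denoted by $S_z$, and here
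$$
K(z)=[0,1]\,\partial_cf(z).\tag{2.2}
$$
For $\alpha\in(0,1]$, we call $f$ *$\alpha$-regular* if it is $1$-Lipschitz and
$$
\alpha\, d(x,\{f\le b\})\le(f(x)-b)_+\le d(x,\{f\le b\})\qquad(x\in X,\ b\in\mathbb R).\tag{2.3}
$$
The second inequality follows from the Lipschitz condition. The first says that $F$ is globally metrically regular. In particular, each $(I_z)$ is then metrically subregular at $z$.

We use the following two known results.

**Lemma 2.1** ([9, Theorem 4.1]). *If $\dim X<\infty$ and (GEC) is metrically subregular at $a\in S$, then it satisfies the Mordukhovich strong BCQ at $a$.*

**Lemma 2.2** (Josefson [10], Nissenzweig [12]). *The dual of every infinite-dimensional Banach space contains a weak$^*$ null sequence of unit vectors.*

We also use Ekeland's principle [7]. Let $\varphi$ be lower semicontinuous and bounded below on a complete metric space, and let $\varphi(u)\le\inf\varphi+\sigma\lambda$ with $\sigma,\lambda>0$. Then some $v$ with $d(u,v)\le\lambda$ minimizes $\varphi+\sigma d(\cdot,v)$. Here are three standard consequences.

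**Lemma 2.3.** *Let $r>0$ and $\varepsilon\in(0,1)$, and let $g:X\to\mathbb R$ be of class $C^1$.*

(i) *Let $C$ be closed, $c\in C$ and $p\in X^*$. If $\langle p,x-c\rangle\le\varepsilon^2r$ on $C\cap B(c,r)$, then $p\in\hat N_\varepsilon(C,v)$ for some $v\in C\cap B(c,\varepsilon r)$.*

(ii) *If $g(u)\le\inf_{B(u,r)}g+3\varepsilon r$, then $\|g'(v)\|\le4\varepsilon$ for some $v$.*

(iii) *If $\|g'\|\ge m>0$ on $X$, then $m\,d(x,g^{-1}(b))\le|g(x)-b|$ for all $x$ and $b$.*

*Proof.* For (i), apply the principle to $-p$ on $C\cap B(c,r)$ with $(\sigma,\lambda)=(\varepsilon,\varepsilon r)$. For (ii), apply it to $g$ on $B(u,r)$ with $(\sigma,\lambda)=(4\varepsilon,3r/4)$. In both cases $v$ is interior to the ball, which gives the conclusion.

In (iii) we may assume $g(x)>b$. Apply the principle to $(g-b)_+$ with $\sigma\in(0,m)$ and $\lambda=(g(x)-b)/\sigma$. If $g(v)>b$, then $\|g'(v)\|\le\sigma$, which is impossible. So the segment $[x,v]$ meets $g^{-1}(b)$. Let $\sigma\uparrow m$. ∎

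## 3 Prescribed normal cones for all sublevel sets

In this section $E$ is a norm separable linear subspace of $X^*$ with $\dim E\ge2$. The set $P\subset E\setminus\{0\}$ is nonempty, bounded, connected and open in $E$. Put
$$
\alpha:=\inf_{p\in P}\|p\|,\qquad L:=\sup_{p\in P}\|p\|.
$$
No further assumption is made on $X$.

Let $\mathcal G$ be the class of $C^\infty$ functions $g:X\to\mathbb R$ with the following two properties:

- each derivative of positive order is bounded on $X$;
- for some finite-dimensional subspace $H\subset E$, the set $g'(X)$ lies in a compact subset of $P\cap H$.

Every linear functional $p\in P$ belongs to $\mathcal G$. For $q\in E\setminus\{0\}$ define
$$
O_q:=\{u\in E\setminus\mathbb Rq:\ u+[-1,1]q\subset P\},
$$
which is open in $E$. The first lemma lets us either keep a slope or add $q$ to it, without leaving a given level.

**Lemma 3.1.** *Let $g\in\mathcal G$, $u\in E$, $q\in E\setminus\{0\}$ and $\rho,\eta>0$, with $E\cap B(u,\rho)\subset O_q$. There is $h\in\mathcal G$ with $\sup|h-g|\le\eta$ that has the following property. Let $x\in X$ and $j\in\{0,1\}$, where $j=1$ is allowed only if $\|g'(x)-u\|\le\rho$. Then some $y\in B(x,\eta)$ satisfies*
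$$
h(y)=g(x),\qquad \|h'(y)-g'(x)-jq\|\le\eta .
$$

*Proof.* Choose a finite-dimensional subspace $H\subset E$ containing $u$ and $q$, and a compact set $\Lambda\subset P\cap H$ containing $g'(X)$. Choose a $C^\infty$ function $\chi:H\to[0,1]$ that equals $1$ on $H\cap B(u,\rho)$ and has compact support $\Gamma\subset O_q\cap H$.

The function $a:=\chi\circ g'$ has bounded derivatives of every order. Both $g$ and $a$ are invariant under translations by vectors annihilated by $H$. Hence $a'(X)\subset H$.

Let $\omega(t):=(2\sin t+\sin2t)/4$. Then $|\omega|\le1$, $|\omega'|\le1$, and $\omega$ vanishes on $\pi\mathbb Z$. Moreover, $\omega'$ equals $1$ at even multiples of $\pi$ and $0$ at odd multiples. For a large $\lambda>0$ put
$$
h(x):=g(x)+\lambda^{-1}a(x)\,\omega(\lambda\langle q,x\rangle).
$$
Then $\sup|h-g|\le\lambda^{-1}$ and
$$
h'(x)=g'(x)+a(x)\,\omega'(\lambda\langle q,x\rangle)\,q+\lambda^{-1}\omega(\lambda\langle q,x\rangle)\,a'(x).\tag{3.1}
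$$
The sum of the first two terms lies in the compact set $\Lambda\cup(\Gamma+[-1,1]q)\subset P\cap H$. The last term lies in $H$ and is uniformly $O(\lambda^{-1})$. Thus $h\in\mathcal G$ for large $\lambda$.

Fix $x$ and an allowed $j$. If $g'(x)\notin\Gamma$, then $j=0$ and $h=g$ near $x$, so $y=x$ works.

Suppose that $g'(x)\in\Gamma$. Let $\delta>0$ be the distance between $\Gamma$ and $\mathbb Rq$. The restriction of $g'(x)$ to $\ker q$ has norm $d(g'(x),\mathbb Rq)\ge\delta$. So there is a unit vector $v\in\ker q$ with $\langle g'(x),v\rangle\ge2\delta/3$.

Fix $e\in X$, independently of $x$, with $\langle q,e\rangle=1$. Choose $t\in[0,2\pi/\lambda]$ such that $\lambda\langle q,x+te\rangle$ is an even multiple of $\pi$ if $j=1$, and an odd multiple if $j=0$. Put $s_0:=4\pi L\|e\|/(\delta\lambda)$. Then
$$
|g(x+te)-g(x)|\le \delta s_0/2 .
$$
Since $g'$ is Lipschitz, for all large $\lambda$, independently of $x$, we have
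$$
\langle g'(x+te+sv),v\rangle\ge\delta/2\qquad(|s|\le s_0).
$$
The intermediate value theorem gives $s\in[-s_0,s_0]$ such that $y:=x+te+sv$ satisfies $g(y)=g(x)$.

As $\langle q,v\rangle=0$, the choice of $t$ and (3.1) give
$$
h(y)=g(x),\qquad h'(y)=g'(y)+j\,a(y)\,q .
$$
Finally, $\|y-x\|=O(\lambda^{-1})$ uniformly in $x$, the maps $g'$ and $a$ are Lipschitz, and $a(x)=1$ when $j=1$. So every sufficiently large $\lambda$ works. ∎

The option $j=0$ allows us to steer all slopes of $g$ to a common target.

**Lemma 3.2.** *Let $g\in\mathcal G$, $p\in P$ and $\eta>0$. There is $h\in\mathcal G$ with $\sup|h-g|\le\eta$ such that, for each $x\in X$, some $y\in B(x,\eta)$ satisfies $h(y)=g(x)$ and $\|h'(y)-p\|\le\eta$.*

*Proof.* Call $u_0,\dots,u_m\in P$ a *chain* if $q_i:=u_i-u_{i-1}\ne0$ and $u_{i-1}\in O_{q_i}$ for $1\le i\le m$.

Let $u\in P$, and take $r>0$ with $E\cap B(u,3r)\subset P$. Any two linearly independent points of $E\cap B(u,r)$ form a chain. Since $\dim E\ge2$ and $0\notin P$, any two points of this ball are joined by a chain through a third point independent of each. As $P$ is connected, any two points of $P$ are joined by a chain.

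Let $\Lambda\subset P$ be a compact set containing $g'(X)$. For each $u\in\Lambda$, choose a chain $u=u_0,\dots,u_m=p$ and a number $\rho_u\in(0,\eta/2)$ such that
$$
E\cap B(u_{i-1},2\rho_u)\subset O_{q_i}\qquad(1\le i\le m).
$$
Finitely many of the balls $B(u,\rho_u)$ cover $\Lambda$. List the triples $(u_{i-1},q_i,2\rho_u)$ of the corresponding chains, one chain after another. Let $n$ be the length of the list, and let $\eta'$ be the smallest of these finitely many $\rho_u$, divided by $n$.

Apply Lemma 3.1 with tolerance $\eta'$ to the triples in turn. This gives $g=g_0,g_1,\dots,g_n=:h$ with $\sup|h-g|\le n\eta'\le\eta$.

Given $x=x_0$, select one of the finitely many $u$ with $\|g'(x)-u\|\le\rho_u$. Obtain $x_k$ from $x_{k-1}$ by Lemma 3.1, taking $j=1$ at the steps of the selected chain and $j=0$ at all other steps. By induction,
$$
g_k(x_k)=g(x),\qquad \|x_k-x\|\le k\eta',
$$
and $g_k'(x_k)$ lies within $\rho_u+k\eta'\le2\rho_u$ of the current vertex of the selected chain. That vertex is $u$ before the chain starts and $p$ after it ends. The estimate also shows that each use of $j=1$ is allowed. Take $y:=x_n$. ∎

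**Theorem 3.1.** *Let $E$ and $P$ be as above. There is an $L$-Lipschitz function $f:X\to\mathbb R$ such that the following hold for every $z\in X$.*

(i) *$P^\sigma\subset\partial f(z)$ and $\mathbb R_+P^\sigma\subset N(S_z,z)$.*

(ii) *$\partial_cf(z)=\overline{\rm co}^{\,*}P$ and $N_c(S_z,z)=\overline{\rm co}^{\,*}(\mathbb R_+P)$.*

(iii) *The modulus of metric subregularity of $(I_z)$ at $z$ is $1/\alpha$, where $1/0:=+\infty$. If $\alpha>0$, then*
$$
\alpha\,d(x,\{f\le b\})\le(f(x)-b)_+\qquad(x\in X,\ b\in\mathbb R).\tag{3.2}
$$

(iv) *If $\alpha>0$, then $N(S_z,z)=\mathbb R_+P^\sigma$.*

*Proof.* **Construction.** Choose a sequence $(p_k)_{k\ge1}$ in $P$ all of whose tails are dense in $P$. Start with a linear functional $g_0\in P$ and $\delta_0=r_0=1$.

Suppose that $g_{k-1}\in\mathcal G$, $\delta_{k-1}$ and $r_{k-1}$ have been chosen. Since $0\notin P$, compactness gives $m_{k-1}:=\inf\|g_{k-1}'\|>0$. Put
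$$
\delta_k:=\min\Big\{\frac{\delta_{k-1}}2,\ \frac{m_{k-1}}{3k},\ \frac{r_{k-1}}{2k}\Big\}\le\frac1k .
$$
Let $g_k$ be given by Lemma 3.2 for $(g_{k-1},p_k,\delta_k)$. Choose $r_k\in(0,1/k)$ such that $\|g_k'(x)-g_k'(y)\|\le1/k$ whenever $\|x-y\|\le2r_k$.

The functions $g_k$ converge uniformly to an $L$-Lipschitz function $f$, and
$$
\sup|f-g_{k-1}|\le2\delta_k,\qquad \sup|f-g_k|\le r_k/k.\tag{3.3}
$$

Fix $z\in X$ and put $b:=f(z)$. We claim that for all $p\in P$ and $\eta>0$ there are $y\in B(z,\eta)$ and $r\in(0,\eta)$ such that
$$
f(y)=b,\qquad |f(x)-b-\langle p,x-y\rangle|\le\eta r\quad(x\in B(y,r)).\tag{3.4}
$$

By (3.3) and Lemma 2.3(iii), $g_{k-1}$ takes the value $b$ in $B(z,1/k)$. The choice of $g_k$ then gives $y_k\in B(z,2/k)$ with $g_k(y_k)=b$ and $\|g_k'(y_k)-p_k\|\le1/k$. Put $\varepsilon_k:=5/k+2\|p_k-p\|$. By the mean value inequality and (3.3),
$$
|f(x)-b-\langle p,x-y_k\rangle|\le\varepsilon_kr_k\qquad(x\in B(y_k,2r_k)).
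$$
Along a subsequence, $\varepsilon_k\to0$. Fix $e$ with $\langle p,e\rangle=1$. For large $k$ in this subsequence, $f$ takes the value $b$ at some point $y$ of the segment with endpoints $y_k\pm\varepsilon_kr_ke$. Then $B(y,r_k)\subset B(y_k,2r_k)$, and replacing $y_k$ by $y$ at most doubles the error. This proves (3.4).

**(i)** Let $p\in P$ and $\varepsilon\in(0,1)$, and use (3.4) with $\eta=\varepsilon^2$. On $S_z\cap B(y,r)$ we have $\langle p,x-y\rangle\le\varepsilon^2r$. By Lemma 2.3(i), $p\in\hat N_\varepsilon(S_z,v)$ for some $v\in S_z\cap B(z,2\varepsilon)$.

Apply this to the terms of a weak$^*$ convergent sequence in $P$, with $\varepsilon\downarrow0$. We obtain $P^\sigma\subset N(S_z,z)$, and hence $\mathbb R_+P^\sigma\subset N(S_z,z)$. The same argument applies to the set ${\rm epi}\,f$, the point $(y,b)$ and the functional $(p,-1)$. It gives $P^\sigma\subset\partial f(z)$.

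**(ii)** The inclusions "$\supset$" follow from (i). Since $g_k'(X)\subset P$ for all $k$,
$$
f(x+th)-f(x)\le t\sup_{p\in P}\langle p,h\rangle\qquad(x,h\in X,\ t\ge0).
$$
This bounds the Clarke directional derivative and gives $\partial_cf(z)\subset\overline{\rm co}^{\,*}P$.

If $\langle p,h\rangle\le0$ for all $p\in P$, the same inequality gives $S_z+\mathbb R_+h\subset S_z$, so $h\in T_c(S_z,z)$. The bipolar theorem yields $N_c(S_z,z)\subset\overline{\rm co}^{\,*}(\mathbb R_+P)$.

**(iii)** Let $\alpha>0$ and $\beta\in\mathbb R$. By (3.3), $\{g_k\le\beta-1/k\}\subset\{f\le\beta\}$. Lemma 2.3(iii) therefore gives
$$
\alpha\,d(x,\{f\le\beta\})\le(g_k(x)-\beta+1/k)_+ .
$$
Letting $k\to\infty$ proves (3.2). In particular, the modulus is at most $1/\alpha$.

Now let $\alpha\ge0$, and suppose that (2.1) holds for $(I_z)$ with constant $\tau$. Take $p\in P$, a small $\eta>0$, and $y,r$ as in (3.4). Choose a unit vector $h$ with $\langle p,h\rangle\ge(1-\eta)\|p\|$, and put $x:=y+rh/2$.

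Points outside $B(y,r)$ are at distance at least $r/2$ from $x$. Points $v\in S_z\cap B(y,r)$ satisfy $\langle p,v-y\rangle\le\eta r$. Hence
$$
d(x,S_z)\ge r\Big(\frac{1-\eta}2-\frac\eta{\|p\|}\Big),\qquad (f(x)-b)_+\le r\Big(\frac{\|p\|}2+\eta\Big).
$$
As $\eta\downarrow0$ we have $x\to z$, so $\tau\|p\|\ge1$. Since $p$ is arbitrary, $\tau\alpha\ge1$.

**(iv)** Let $u\in S_z$, $\varepsilon\in(0,1)$ and $x^*\in\hat N_\varepsilon(S_z,u)$ with $\|x^*\|\le M$. Put $\kappa:=(M+2)/\alpha$. We first show that
$$
d(x^*,[0,\kappa]P)\le4\varepsilon.\tag{3.5}
$$

For some $r>0$, the $(M+2)$-Lipschitz function $\langle x^*,\cdot-u\rangle-2\varepsilon\|\cdot-u\|$ is nonpositive on $S_z\cap B(u,3r)$. On $B(u,r)$ it is therefore at most $(M+2)\,d(\cdot,S_z)$. By (3.2), the function
$$
\psi:=\kappa(f-b)_+-\langle x^*,\cdot-u\rangle
$$
satisfies $\psi\ge-2\varepsilon r$ on $B(u,r)$. Also $\psi(u)=0$.

Choose a $C^1$ function $\theta$ with $0\le\theta'\le1$ that is uniformly close to $t\mapsto t_+$, and take $k$ large. Then
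$$
g:=\kappa\,\theta(g_k-b)-\langle x^*,\cdot-u\rangle
$$
satisfies $\sup|g-\psi|\le\varepsilon r/2$. Lemma 2.3(ii) gives a point $v$ with
$$
\|\kappa\,\theta'(g_k(v)-b)\,g_k'(v)-x^*\|\le4\varepsilon ,
$$
which proves (3.5).

Weak$^*$ convergent sequences are bounded. So (3.5) shows that every $x^*\in N(S_z,z)$ is the weak$^*$ limit of a sequence $t_nu_n$, with $u_n\in P$ and $(t_n)$ bounded and nonnegative. We may assume $t_n\to t$. If $t=0$, then $x^*=0$. Otherwise $x^*/t\in P^\sigma$. Together with (i), this proves (iv). ∎

## 4 Applications to BCQ, strong BCQ and metric subregularity

We first record the implications that hold in low dimension, for an arbitrary (GEC).

**Proposition 4.1.** *Let $\dim X<\infty$, and let (GEC) be metrically subregular at $a\in S$. Let $d$ be the dimension of the linear span of $N(S,a)$.*

(i) *If $d\le3$ and the Clarke BCQ holds at $a$, then the Clarke strong BCQ holds at $a$.*

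(ii) *If $d\le2$, then the Clarke strong BCQ holds at $a$.*

*Proof.* Put $T:=N(S,a)$ and $D:={\rm co}(T\cap B_{X^*})$. We may assume $T\ne\{0\}$. The set $D$ is compact. By Lemma 2.1 and convexity, $D\subset\tau K(a)$ for some $\tau>0$.

Suppose first that ${\rm co}\,T$ contains no line. Then $0$ lies outside the compact convex hull of the unit vectors of $T$. So there is a linear functional $\ell$ with $\ell(u)\ge\|u\|$ on $T$. If $v=\sum u_i$ with $u_i\in T$, then $\sum\|u_i\|\le\|\ell\|\|v\|$, and hence $v\in\|\ell\|\|v\|D$. By compactness, this remains true for all $v\in\overline{{\rm co}\,T}=N_c(S,a)$. The Clarke strong BCQ follows.

Suppose now that ${\rm co}\,T$ contains a line through the origin. It is then invariant under translations along that line.

(i) Modulo the line, $N_c(S,a)$ is a closed convex cone of dimension at most two. Thus $N_c(S,a)$ is finitely generated. By the Clarke BCQ, the generators can be scaled to lie in $K(a)$. Carathéodory's theorem expresses each $v\in N_c(S,a)$ as a nonnegative combination of linearly independent generators. There are finitely many such families, so the sum of the coefficients is at most a fixed multiple of $\|v\|$. This gives the Clarke strong BCQ.

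(ii) Modulo the line, ${\rm co}\,T$ is a convex cone of dimension at most one that contains $0$. Hence it is closed, and $N_c(S,a)=\mathbb R_+D\subset\mathbb R_+K(a)$. Now apply (i). ∎

All our examples have the same form. Take $E$ as in Section 3, a nonempty connected cone $U\subset E\setminus\{0\}$ that is open in $E$, and $\alpha\in[0,1)$. Put
$$
P:=\{p\in U:\ \alpha<\|p\|<1\}.
$$
This set is connected, being the image of $U\times(\alpha,1)$ under $(u,t)\mapsto tu/\|u\|$. Let $f_{U,\alpha}$ be the function given by Theorem 3.1. It is $\alpha$-regular when $\alpha>0$. By (2.2) and Theorem 3.1(ii), for every $z\in X$,
$$
K(z)=C_U:=\overline{\rm co}^{\,*}(U\cap B_{X^*}),\qquad N_c(S_z,z)=\overline{\rm co}^{\,*}U.\tag{4.1}
$$

Below, $(e_i,e_i^*)$ denotes a finite biorthogonal system in $X\times X^*$ with $\|e_i\|=1$. We write $p_i:=\langle p,e_i\rangle$, so that $|p_i|\le\|p\|$.

**Theorem 4.1.** *One has $\dim X\ge2$ if and only if there is a Lipschitz function $f$ on $X$ such that, for every $z\in X$, the inequality $(I_z)$ satisfies the Clarke strong BCQ at $z$ and is not metrically subregular at $z$. In that case one can arrange that*
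$$
N_c(S_z,z)\cap B_{X^*}\subset\partial f(z)\qquad(z\in X).
$$

*Proof.* Let $\dim X\ge2$. Take $E={\rm span}\{e_1^*,e_2^*\}$, $U=\{p\in E:p_1>0,\ p_2>0\}$ and $f=f_{U,0}$. By (4.1) and Theorem 3.1(i),
$$
N_c(S_z,z)\cap B_{X^*}=\overline U\cap B_{X^*}=P^\sigma\subset\partial f(z)\subset K(z).
$$
So the Clarke strong BCQ holds with constant $1$. By Theorem 3.1(iii), metric subregularity fails at every $z$.

Let $X=\mathbb R$ and let $f$ be Lipschitz. If $f$ is constant, then every $(I_z)$ is metrically subregular. Otherwise $f'(z)$ exists and is nonzero at some $z$. For $x$ near $z$ with $f(x)>f(z)$, we then have
$$
d(x,S_z)\le|x-z|\le2\,\frac{f(x)-f(z)}{|f'(z)|}.
$$
Thus $(I_z)$ is metrically subregular at $z$. ∎

The next theorem concerns the necessity of the constraint qualifications.

**Theorem 4.2.** *Let $\alpha\in(0,1)$.*

(i) *One has $\dim X\ge3$ if and only if there is an $\alpha$-regular function $f$ on $X$ such that $(I_z)$ fails the Clarke BCQ at $z$ for every $z\in X$.*

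(ii) *One has $\dim X=\infty$ if and only if there is an $\alpha$-regular function $f$ on $X$ such that $(I_z)$ fails the Mordukhovich strong BCQ at $z$ for every $z\in X$.*

*In both cases $f$ can be chosen with $N(S_z,z)\subset\mathbb R_+\partial f(z)$ for every $z$.*

*Proof.* The conditions on the dimension are necessary by Proposition 4.1(ii) and Lemma 2.1, respectively. We prove that they are sufficient.

Let $W$ be a nonzero separable subspace of $\{e_1,e_2\}^\perp$, to be chosen below. Put
$$
E:={\rm span}\{e_1^*,e_2^*\}\oplus W,\qquad Rp:=p-p_1e_1^*-p_2e_2^*,
$$
$$
U:=\{p\in E:\ p_1>0,\ \ p_2^2<p_1(p_1+\|Rp\|)\}.
$$
This cone is open in $E$. It is connected, because shrinking $p_2$ to zero joins each of its points, within $U$, to the convex set $\{p\in E:p_1>0,\ p_2=0\}$.

Let $f:=f_{U,\alpha}$. The last assertion of the theorem follows from Theorem 3.1(i) and (iv).

Put $M:=1+\|R\|$. Every $p\in U\cap B_{X^*}$ satisfies $p_2^2\le Mp_1$. This inequality defines a weak$^*$ closed convex subset of $X^*$, so it holds on $C_U$. For $t\ge0$ let $v_t:=te_1^*+e_2^*$. Then, for $\lambda>0$,
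$$
v_t\in\lambda C_U\quad\Longrightarrow\quad\lambda Mt\ge1.\tag{4.2}
$$
On the other hand, $1<t(t+1/t)$ for $t>0$, so
$$
v_t+w/t\in U\qquad(t>0,\ w\in W,\ \|w\|=1).\tag{4.3}
$$

(i) Take $W$ one-dimensional, which is possible since $\dim X\ge3$. Using (4.3) with $w$ and $-w$, we get $v_t\in{\rm co}\,U$ for $t>0$. Hence $v_0\in N_c(S_z,z)$ by (4.1). But $v_0\notin\mathbb R_+K(z)$ by (4.2).

(ii) Apply Lemma 2.2 to $X/{\rm span}\{e_1,e_2\}$. This gives a weak$^*$ null sequence of unit vectors $w_n\in\{e_1,e_2\}^\perp$. Let $W$ be their span.

Fix $t>0$ and $\beta\in(\alpha,1)$. The vectors $u_n:=v_t+w_n/t$ belong to $U$, are bounded, and have norm at least $1$. Along a subsequence, $\|u_n\|\to c\ge1$. The vectors $\beta u_n/\|u_n\|\in P$ then converge weak$^*$ to $\beta v_t/c$.

By Theorem 3.1(i), $v_t\in N(S_z,z)$ for all $z$ and all $t>0$. If the Mordukhovich strong BCQ held at $z$ with constant $\tau$, then (4.2) would give $\tau\|v_t\|Mt\ge1$. This is false for small $t$. ∎

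**Corollary 4.1.** *If $\dim X\ge3$, there is a nonempty closed set $S\ne X$ such that ${\rm co}\,N(S,z)$ is not norm closed at any boundary point $z$. If $\dim X=\infty$, there is such a set for which $N(S,z)$ is also not norm closed at any boundary point.*

*Proof.* Take $S=\{f\le f(0)\}$, with $f$ from the corresponding part of the preceding proof. Since $N(S,0)\ne\{0\}$, we have $S\neq X$. At each boundary point $z$ we have $S=S_z$.

By Theorem 3.1(iv), $U\subset N(S,z)\subset\mathbb R_+C_U$. For $t>0$, the vector $v_t$ lies in ${\rm co}\,N(S,z)$, and in the second case it lies in $N(S,z)$. Its norm limit $v_0$ lies outside the convex cone $\mathbb R_+C_U$. ∎

It remains to separate the Clarke BCQ from its strong form under metric regularity.

**Theorem 4.3.** *Let $\alpha\in(0,1)$. One has $\dim X\ge4$ if and only if there is an $\alpha$-regular function $f$ on $X$ such that, for every $z\in X$, the inequality $(I_z)$ satisfies the Clarke BCQ at $z$ and fails the Clarke strong BCQ at $z$.*

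*Proof.* The condition $\dim X\ge4$ is necessary by Proposition 4.1(i). Assume that it holds. In $E:={\rm span}\{e_1^*,\dots,e_4^*\}$ define
$$
\begin{aligned}
Q&:=\{p:\ p_1\ge0,\ p_3\ge0,\ p_2^2\le p_1p_3\},\\
U_1&:=\{p:\ p_1>0,\ p_3>0,\ 2p_2^2<p_1p_3\},\\
U_2&:=\{p:\ p_1>0,\ p_3>0,\ p_2^2<p_1p_3,\ p_3^2<p_1|p_4|\}.
\end{aligned}
$$
The cone $Q$ is closed and convex, and it contains the open cone $U:=U_1\cup U_2$. The set $U_1$ is convex. Shrinking $p_2$ to zero joins each point of $U_2$, within $U_2$, to a point of $U_1$. So $U$ is connected.

Let $f:=f_{U,\alpha}$. Since $E$ is finite-dimensional,
$$
C_U={\rm co}(\overline U\cap B_{X^*}),\qquad \mathbb R_+C_U={\rm co}\,\overline U .
$$

We claim that ${\rm co}\,\overline U=Q$. Note that $\pm e_4^*\in\overline{U_1}$. Let $p\in Q$. If $p_1p_3=0$, then $p_2=0$ and $p\in\overline{U_1}$. Otherwise $p+se_4^*\in\overline{U_2}$ for large $s$, and adding $-se_4^*$ shows that $p\in{\rm co}\,\overline U$. This proves the claim. By (4.1),
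$$
N_c(S_z,z)=Q=\mathbb R_+K(z),
$$
so the Clarke BCQ holds at every $z$.

For $t\in(0,1)$ put
$$
v_t:=t^2e_1^*+te_2^*+e_3^*\in Q,\qquad \ell_t(p):=p_1-2tp_2+t^2p_3 .
$$
On $Q$ we have $p_1+t^2p_3\ge2t\sqrt{p_1p_3}\ge2tp_2$. Hence $\ell_t\ge0$ on $Q$, with equality exactly when $p_1=t^2p_3$ and $p_2=tp_3$.

Suppose that $v_t\in\lambda C_U$ with $\lambda>0$. Write $v_t/\lambda$ as a convex combination, with positive weights, of points $p\in\overline U\cap B_{X^*}$. Since $\ell_t(v_t)=0$, each of these points satisfies $\ell_t(p)=0$.

If such a point has $p_3>0$, then $2p_2^2>p_1p_3$. It therefore lies outside $\overline{U_1}$, and so in $\overline{U_2}$. Consequently
$$
p_3^2\le p_1|p_4|\le t^2p_3 .
$$
Thus every point in the combination has $p_3\le t^2$. Comparing third coordinates gives $\lambda\ge t^{-2}$. The vectors $v_t$ are bounded as $t\downarrow0$, so the Clarke strong BCQ fails at every $z$. ∎

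**Remark 4.1.** The restriction $\alpha<1$ in Theorems 4.2 and 4.3 cannot be removed in a Hilbert space. Suppose that $f$ is $1$-regular, take $b<f(0)$, and put $C=\{f\le b\}$. Outside $C$ we have $f=b+d(\cdot,C)$.

The function $\|\cdot\|^2-d(\cdot,C)^2$ is continuous and convex. It is therefore Fréchet differentiable, and hence strictly differentiable, at some $z\notin C$. At this point $\partial_cf(z)$ consists of one unit vector. By [4, Corollary 1 to Theorem 2.4.7], $N_c(S_z,z)$ lies in the ray generated by that vector. So the Clarke strong BCQ holds at $z$.

**Remark 4.2.** Even in dimension two, the constant in Proposition 4.1(ii) is not bounded in terms of the modulus. For $t>0$ take $E=X^*$ and $U=\{p:p_1<t|p_2|\}$. The inequality defined by $f_{U,\alpha}$ has modulus $1/\alpha$ at every point. Here $N_c(S_z,z)=X^*$, while $p_1\le t$ on $C_U$. So at every point the constant of the Clarke strong BCQ is at least $1/(t\|e_1^*\|)$.

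**Remark 4.3.** In $\mathbb R^n$, the sublevel sets in Theorems 4.2(i) and 4.3 cannot be semialgebraic. Indeed, let $S$ be semialgebraic and let (GEC) be metrically subregular at each point of $S$. Take a finite Whitney stratification of $S$ (see [6]). Fréchet normals annihilate the tangent space of the stratum through their base point. By Whitney's condition (a), so do Mordukhovich normals. Proposition 4.1(ii) then gives the Clarke strong BCQ outside the strata of dimension at most $n-3$.

Finally, Theorem 4.4 of [9] concerns Asplund spaces and data that are subsmooth at $a$. It characterizes metric subregularity at $a$ by the Fréchet strong BCQ with a uniform constant near $a$. The following example shows that Clarke normals cannot be used there when $\dim X\ge2$, and Mordukhovich normals cannot be used when $\dim X=\infty$.

**Example 4.1.** Let $\dim X\ge2$. Choose $e$ and $e^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. Put $Z:=\ker e^*$ and $\Pi x:=x-\langle e^*,x\rangle e$. Define
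$$
\phi(t):=|t|\,d\big(t,\{0,1,\tfrac12,\tfrac13,\dots\}\big),\qquad f(x):=\|\Pi x\|-\phi(\langle e^*,x\rangle),
$$
and let $S:=\{f\le0\}$. Shrinking $\Pi x$ radially gives $d(x,S)\le f(x)_+$ for all $x$.

The function $\phi$ is $2\delta$-Lipschitz on $[-\delta,\delta]$, and $\|\Pi\cdot\|$ is convex. Hence
$$
\langle p,x-u\rangle\le f(x)-f(u)+4\delta\|x-u\|\qquad\big(\|x\|,\|u\|<\delta,\ p\in\partial_cf(u)\big).
$$
So ${\rm epi}\,f$ is subsmooth at $(0,0)$, and the subsmoothness assumptions of [9] hold at $a=0$.

Let $z_k:=e/k$. Near $1/k$ we have $\phi(t)=t|t-1/k|$. Therefore $|\langle p,e\rangle|\le1/k$ for all $p\in K(z_k)$.

Let $y^*\in Z^*$ and $y\in Z$ be unit vectors with $\langle y^*,y\rangle=1$. For $t$ slightly below $1/k$, the function $\langle y^*,\Pi\cdot\rangle-\phi(\langle e^*,\cdot\rangle)$ is nonpositive on $S$. It vanishes, and is smooth, at the point $te+\phi(t)y\in S$. Its derivative $y^*\circ\Pi-\phi'(t)e^*$ is thus a Fréchet normal to $S$ there.

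Let $t\uparrow1/k$ and use both $y^*$ and $-y^*$. This gives $e^*\in N_c(S,z_k)$. So any constant in the Clarke strong BCQ at $z_k$ is at least $k$.

If $\dim X=\infty$, then Lemma 2.2 and the Bishop–Phelps theorem (see [5]) give a weak$^*$ null sequence of norm-attaining unit vectors $y_n^*\in Z^*$. Using $y_n^*$ at points $t_n\uparrow1/k$ gives $e^*\in N(S,z_k)$. The same lower bound $k$ then applies to the Mordukhovich strong BCQ. Since $z_k\to0$, no uniform constant exists near $a$ in either case.

## References

1. J. M. Borwein, S. Fitzpatrick, R. Girgensohn, Subdifferentials whose graphs are not norm×weak$^*$ closed. Canad. Math. Bull. 46 (2003), 538–545.
2. J. M. Borwein, W. B. Moors, X. Wang, Generalized subdifferentials: a Baire categorical approach. Trans. Amer. Math. Soc. 353 (2001), 3875–3893.
3. J. M. Borwein, X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic. Proc. Amer. Math. Soc. 128 (2000), 3221–3229.
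4. F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.
5. J. Diestel, *Geometry of Banach Spaces: Selected Topics*. Springer, 1975.
6. L. van den Dries, C. Miller, Geometric categories and o-minimal structures. Duke Math. J. 84 (1996), 497–540.
7. I. Ekeland, On the variational principle. J. Math. Anal. Appl. 47 (1974), 324–353.
8. M. Gromov, *Partial Differential Relations*. Springer, 1986.
9. L. Huang, Q. He, Z. Wei, BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity. arXiv:1502.06317.
10. B. Josefson, Weak sequential convergence in the dual of a Banach space does not imply norm convergence. Ark. Mat. 13 (1975), 79–89.
11. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*. Springer, 2006.
12. A. Nissenzweig, $w^*$ sequential convergence. Israel J. Math. 22 (1975), 266–272.
13. Z. Wei, M. Théra, J.-C. Yao, On error bounds of inequalities in Asplund spaces. arXiv:2311.09884.
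14. Z. Wei, M. Théra, J.-C. Yao, Metric subregularity of multifunctions and applications to characterizations of Asplund spaces. arXiv:2509.11004.
15. Z. Wei, J.-C. Yao, On constraint qualifications of a nonconvex inequality. arXiv:1703.03966.
16. X. Y. Zheng, K. F. Ng, Metric regularity and constraint qualifications for convex inequalities on Banach spaces. SIAM J. Optim. 14 (2004), 757–772.
17. X. Y. Zheng, K. F. Ng, Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. SIAM J. Optim. 18 (2007), 437–460.
18. X. Y. Zheng, K. F. Ng, Calmness for L-subsmooth multifunctions in Banach spaces. SIAM J. Optim. 19 (2009), 1648–1673.
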